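# The Optimal Accuracy Contours of Neural Networks under Joint Input-Weight Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

The non-singular robustness of a neural network can be displayed as a contour plot of test accuracy over the input radius and the weight radius. Such plots compare models with one another, but do not show what the best model could achieve. In this paper, we determine the optimal plot, with its exact leading constant, for two classes of random high-dimensional clusters. The optimum is taken over all networks with a given first-layer width, of any depth and with arbitrary weights. After rescaling the input and weight radii to $s$ and $t$, the boundary of perfect accuracy is the curve $t=\mathbb E(|Z|-s)_+$, where $Z$ is a Gaussian mixture determined by the pixel variances. Every other contour is a dilation of this curve. The optimum is attained by a two-layer ReLU network with nearly ternary weights, so depth gives no advantage. We also prove that input and weight robustness conflict even when they are tested separately. Separate testing enlarges the achievable radii by a factor of at most two, and this factor is attained.

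**Index Terms:** non-singular adversarial robustness, input perturbation, weight perturbation, storage capacity, law of robustness

## 1. Introduction

Neural networks can be misled by small changes to their inputs [2] and by faults in their weights [3]. Tsai, Hsu, Yu and Chen [1] proposed to study both at once, under the name *non-singular adversarial robustness*. They bounded the pairwise margin under entrywise perturbations of radii $\epsilon_x$ and $\epsilon_w$, and plotted the accuracy of six models over the $(\epsilon_x,\epsilon_w)$ plane. In those plots, adversarial training improves input robustness and harms weight robustness.

This leaves open whether the conflict comes from training or from the limited size of the network. We therefore ask: *what are the best accuracy contours that any network of a given size can have?*

This paper answers the question for data with $n$ random clusters per class and networks with $m$ first-layer neurons. Let $\mu$ be the mean pixel value. Let $Z$ be a centered Gaussian whose variance is that of a randomly chosen pixel of a cluster center. We show that each first-layer neuron can protect asymptotically $C$ clusters and no more, where

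$$
\mathbb E\Big(\frac{|Z|}{\sqrt C}-2\epsilon_x\Big)_+=2\mu\,\epsilon_w .
$$

The optimal robust accuracy is then $\frac12+\frac12\min\{1,Cm/n\}+o(1)$. Our contributions are the following.

- We prove this formula as an upper bound for every classifier that reads its input through $m$ perturbable linear neurons (Theorem 1). The pixels may be correlated.
- We attain the bound with an explicit two-layer ReLU network without biases, in which all weights are perturbed (Section 3.3). The permitted range of $n/m$ is optimal up to a logarithmic factor (Proposition 1).
- We prove a trade-off between the two singular notions of robustness, and find the largest factor by which separate testing enlarges the achievable radii (Theorem 2).

## 2. Related Works

Margin bounds, certificates and generalization bounds under weight perturbation appear in [1, 4, 5]. The all-layer margin [6] uses closely related perturbations of hidden layers. More recent work studies minimal weight perturbations [7] and the complexity of verification [8]. These results do not identify the best robustness available at a given size.

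For input perturbation alone, the scale $\sqrt{m/n}$ is predicted by the law of robustness conjectured by Bubeck, Li and Nagaraj [9]. Up to logarithmic factors, Bubeck and Sellke [10] proved this law for polynomially bounded parameters, and Shmalo [11] proved it for two-layer piecewise-linear networks with arbitrary weights. A version for classifiers is studied in [12]. Bounds of this precision cannot determine the shape of a contour.

Work on robust memorization [13, 14, 15] bounds the first-layer width by making two perturbed inputs collide in that layer, and we borrow this idea. For example, Kim, Moon and Yun [13] show that some sets of $N$ points in $\mathbb R^d$ need width $\varrho^2\min\{N-1,d\}$, where $\varrho$ is the ratio of radius to separation. Input-only collision arguments end at width of order $d$, where the first layer can copy its input. Our joint bound has the exact constant and remains valid for $m\gg d$.

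Our question is a capacity problem in the sense of Gardner [16], on multi-cluster data similar to those of [17]. The construction combines two known ideas: giving each neuron a group of points [9], and clipping and diluting Hebbian weights [18]. The main new step is the proof that no other network does better. It uses the row reweighting lemma of Cohen et al. [19], a relative of Forster's transform [20], together with Ramanujan graphs [21] and Maurey's sampling argument [22].

## 3. Main Results

Section 3.1 defines the networks, the perturbations and the data. Section 3.2 motivates the formula with a single neuron and then states the general results. Section 3.3 describes the optimal network.

### 3.1. Notations and Preliminary

We write $[n]=\{1,\dots,n\}$ and $a_+=\max\{a,0\}$. The all-ones vector is $\mathbf 1$. A matrix $\mathbf W$ has rows $W_{i,:}$, and $\|\mathbf W\|_{\max}=\max_{i,j}|W_{i,j}|$.

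**Networks.** Following [1], we consider

$$
f_W(\mathbf x)=\mathbf W^L\rho(\mathbf W^{L-1}\cdots\rho(\mathbf W^1\mathbf x))\in\mathbb R^2,\qquad \mathbf x\in\mathbb R^d,
$$

where $\rho$ is the ReLU and $L\ge2$. Let $\mathcal N_m$ consist of all such networks in which $\mathbf W^1$ has at most $m$ rows. The depth, the other widths and the weights are unrestricted.

**Perturbations.** A labeled input $\mathbf x$ is *robustly classified* at $(\epsilon_x,\epsilon_w)$ if the correct entry of $f_{\widehat W}(\hat{\mathbf x})$ is strictly the larger one whenever

$$
\|\hat{\mathbf x}-\mathbf x\|_\infty\le\epsilon_x,\qquad
\|\hat{\mathbf W}^l-\mathbf W^l\|_{\max}\le\epsilon_w\|\mathbf W^l\|_{\max}\quad(l\in[L]).
$$

This is the threat model of [1, Theorem 2], with each weight radius measured relative to its layer. Some normalization is needed, because scaling up a ReLU layer preserves all predictions and makes any fixed absolute radius negligible. As in that theorem, the perturbations may depend on $\mathbf x$, and $\hat{\mathbf x}$ is not clipped.

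**Data.** For $\Gamma\ge1$, a law on $[0,1]^d$ is *$\Gamma$-concentrated* if every function $F$ that is 1-Lipschitz for the $\ell_1$ norm satisfies

$$
\mathbb E\,e^{h(F-\mathbb EF)}\le e^{h^2\Gamma d/2}\qquad(h\in\mathbb R).
$$

Any law with independent pixels is 1-concentrated, by the bounded differences inequality. The condition also follows from Euclidean isoperimetry of the kind used in [10], since $F$ is $\sqrt d$-Lipschitz for the $\ell_2$ norm.

Draw *templates* $\mathbf x_1,\dots,\mathbf x_n$ for class 1 and $\mathbf y_1,\dots,\mathbf y_n$ for class 2 independently from one $\Gamma$-concentrated law. Let $\bar{\mathbf x}$ be the mean of this law and $\sigma_1,\dots,\sigma_d$ its pixel standard deviations.

To produce a test input, choose a template uniformly, and then sample from a $\Gamma$-concentrated law on $[0,1]^d$ whose mean is that template. A point mass is allowed, which gives the memorization problem.

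**Scaling.** Put $k=n/m$. We let $d\to\infty$ with

$$
m\to\infty,\qquad k\to\infty,\qquad \Gamma k\ln n=o(d). \tag{1}
$$

We assume that $\langle\mathbf 1,\bar{\mathbf x}\rangle/d\to\mu>0$. We also assume that the empirical law of $\sigma_1,\dots,\sigma_d$ converges to the law of a variable $\sigma$ that is not almost surely zero. Let $Z=\sigma G$, where $G$ is an independent standard Gaussian.

For fixed $s,t\ge0$, let $A_W(s,t)$ be the probability, given the templates, that a test input is robustly classified at

$$
\epsilon_x=\frac{s}{2\sqrt k},\qquad \epsilon_w=\frac{t}{2\mu\sqrt k}. \tag{2}
$$

"With high probability" means with probability tending to one over the templates. Networks may depend on the templates in any way. Finally, define

$$
\Psi_c(s)=\mathbb E\Big(\frac{|Z|}{\sqrt c}-s\Big)_+,\qquad \Psi=\Psi_1 .
$$

As $c$ increases through $(0,\infty)$, $\Psi_c(s)$ decreases strictly and continuously from $\infty$ to $0$. For $t>0$, let $c(s,t)$ be the solution of $\Psi_c(s)=t$, and put

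$$
A^*(s,t)=\tfrac12+\tfrac12\min\{1,c(s,t)\}.
$$

### 3.2. Case Study: One neuron under joint perturbation

We begin with an informal calculation. Suppose a neuron $\mathbf w\in[-1,1]^d$ must distinguish $k$ templates of class 1 from class 2. Their average is $\bar{\mathbf x}+\mathbf g/\sqrt k$, where the entries of $\mathbf g$ are distributed roughly as $Z$. The neuron therefore sees a gap of about $\langle\mathbf w,\mathbf g\rangle/\sqrt k$.

Attacks on the two sides reduce this gap by about $2\epsilon_x\|\mathbf w\|_1+2\epsilon_w\mu d$. By (2), the neuron succeeds when

$$
\sum_j\big([\mathbf w]_j[\mathbf g]_j-s|[\mathbf w]_j|\big)>td .
$$

The best choice is $[\mathbf w]_j=\operatorname{sgn}[\mathbf g]_j$ where $|[\mathbf g]_j|>s$, and zero elsewhere. It gives the condition $t<\Psi(s)$. The conflict is now visible: an input attack makes weak pixels worth discarding, while a weight attack acts on those pixels even after their weights are set to zero.

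Other designs might seem better. A network could spread each template over many neurons, so that a single input perturbation has to defeat all of them, and then decode with deeper layers. The first theorem shows that nothing is gained this way.

**Theorem 1 (optimal accuracy under joint perturbation).** *Under the assumptions of Section 3.1, for all fixed $s\ge0$ and $t>0$,*

$$
\sup_{W\in\mathcal N_m}A_W(s,t)\longrightarrow A^*(s,t)\qquad\text{in probability.}
$$

*Two-layer networks attain the limit. The upper bound holds for every classifier that is a function of $\mathbf W^1\mathbf x$, even if only $\mathbf x$ and $\mathbf W^1$ are perturbed.*

*Proof*: See Appendices A.2 and A.3.

Thus accuracy tending to one is possible exactly when $t\le\Psi(s)$. Since $c(\lambda s,\lambda t)=c(s,t)/\lambda^2$, the contour of accuracy $a\in(\frac12,1)$ is this curve dilated by $(2a-1)^{-1/2}$. Correlations between pixels do not enter the limit, and biases or other activations cannot improve it.

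The next theorem concerns networks that face only one kind of attack at a time.

**Theorem 2 (separate input and weight perturbation).** *Under the same assumptions, fix $s,t>0$.*

*(i) With high probability, every $W\in\mathcal N_m$ satisfies*

$$
\tfrac12\big(A_W(s,0)+A_W(0,t)\big)\le A^*(s/2,t/2)+o(1).
$$

*(ii) Let $u_0>0$ maximize $u\Psi(u)$, and suppose $t/s=\Psi(u_0)/u_0$. With high probability, some two-layer network in $\mathcal N_m$ has both $A_W(s,0)$ and $A_W(0,t)$ at least $A^*(s/2,t/2)-o(1)$.*

*Proof*: See Appendix A.4.

At $(s,t)=(2u_0,2\Psi(u_0))$, one network passes each singular test with accuracy tending to $100\%$. Under the joint attack at the same radii, no network in $\mathcal N_m$ exceeds $62.5\%$ in the limit.

The last condition in (1) cannot be weakened by more than its logarithm. Once $k\gg d$, deeper networks exceed the formula.

**Proposition 1 (beyond the range of Theorem 1).** *Let the templates be uniform on $\{0,1\}^d$, with noiseless test inputs. Suppose that $d$ is a power of two, $m=2d$, $k/d\to\infty$ and $\ln n=o(d)$. For all fixed $s,t\ge0$, with high probability some three-layer network in $\mathcal N_m$ has $A_W(s,t)=1$.*

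*Proof*: See Appendix A.5.

### 3.3. Theory-inspired network towards optimal robustness

A *ramp with threshold* $u\ge0$ is an odd function $\phi$ that vanishes on $[0,u]$, rises linearly to $1$ on $[u,u+\varepsilon]$ for some $\varepsilon>0$, and then stays at $1$. Put $S_\phi=\mathbb E[Z\phi(Z)]$ and $Q_\phi=\mathbb E|\phi(Z)|$.

Fix a ramp $\phi$ and a fraction $\alpha\in(0,1]$. Let $\kappa=\lceil\alpha n/(m-1)\rceil$. Independently of the data, choose sets $C_1,\dots,C_{m-1}\subset[n]$ of size $\kappa$ whose union has at least $\alpha n$ elements. For $i<m$, define

$$
\mathbf g_i=\frac1{\sqrt\kappa}\sum_{a\in C_i}(\mathbf x_a-\bar{\mathbf x}),\qquad
\mathbf w_i=\phi(\mathbf g_i),\qquad
W^1_{i,:}=(\mathbf w_i-\nu_i\mathbf 1)^\top .
$$

Here $\phi$ acts entrywise, and $\nu_i$ is chosen so that $W^1_{i,:}\bar{\mathbf x}=-S_\phi d/(2\sqrt\kappa)$. The last row is $W^1_{m,:}=k^{-1/3}\mathbf 1^\top$. With $\mathbf z=\rho(\mathbf W^1\mathbf x)$, the output is

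$$
f_W(\mathbf x)=\Big(\sum_{i<m}[\mathbf z]_i,\ \ k^{-1/3}[\mathbf z]_m\Big).
$$

Each of the first $m-1$ neurons detects its own group. The last neuron makes class 2 the default.

**Lemma 1 (robustness of the construction).** *If $s,t\ge0$ and $sQ_\phi+t<S_\phi/\sqrt\alpha$, then with high probability this network has $A_W(s,t)\ge\frac{1+\alpha}2-\frac1n$.*

*Proof*: See Appendix A.3.

The network has $m(d+2)$ weights, and any fully connected network with that many weights has at most $(1+o(1))m$ first-layer neurons. The construction is therefore also asymptotically optimal for its total number of weights.

## 4. Numerical Evaluation

### 4.1. Setup

This section evaluates the limiting formulas; no networks were trained. Suppose all pixels have the same standard deviation $\sigma$, and measure $s$ and $t$ in units of $\sigma$. Then

$$
\Psi(s)=\sqrt{2/\pi}\,e^{-s^2/2}-s\Pr(|G|>s),\qquad u_0\approx0.612 .
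$$

### 4.2. Performance Evaluation

The table lists the weight radii compatible with accuracy tending to one. The last row is the upper bound $\min\{\Psi(0),2\Psi(s/2)\}$ from Theorems 1 and 2.

| Input radius $s$ | 0 | 0.5 | 1 | 1.5 | 2 | 3 |
|---|---|---|---|---|---|---|
| Optimal $t$, joint attack | 0.798 | 0.396 | 0.167 | 0.059 | 0.017 | 0.0008 |
| Fraction of pixels each neuron keeps | 1 | 0.617 | 0.317 | 0.134 | 0.046 | 0.003 |
| Upper bound on $t$, separate attacks | 0.798 | 0.798 | 0.791 | 0.525 | 0.333 | 0.117 |

Every fixed input radius $s$ is achievable, but the remaining weight radius decays like a Gaussian tail in $s$. The decay persists when the attacks are separate. In this data model, no training method can therefore remove a conflict of the kind observed in [1].

The area under the optimal contour is $\int_0^\infty\Psi(s)\,ds=\frac12\mathbb EZ^2$. In the original $(\epsilon_x,\epsilon_w)$ coordinates, this equals $\sigma^2m/(8\mu n)$.

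## 5. Conclusion

We determined the optimal accuracy under joint input-weight perturbation for two classes of random clusters. In the range (1), it depends on the architecture only through the first-layer width, and a two-layer network attains it. The exact contours for more than two classes remain open. So does the exact optimum for separate attacks away from the ray in Theorem 2(ii), which our results locate within a dilation by two.

## A. Proof of Theorems

Throughout, $d$ is sufficiently large. Implicit constants may depend on fixed parameters such as $s,t,\mu,\alpha$ and $\phi$. They never depend on the network or on the indices of templates and neurons.

### A.1. Tools

We use three published results.

**Row reweighting** [19, Lemma 1]. Let $\boldsymbol\Lambda$ be a real matrix with $m$ columns, and let $\theta>0$. There is a diagonal matrix $\mathbf D$ with diagonal entries in $[0,1]$, at most $m/\theta$ of which differ from $1$, such that the orthogonal projection onto the column space of $\mathbf D\boldsymbol\Lambda$ has all diagonal entries at most $\theta$.

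**Ramanujan graphs** [21]. For every $r\ge3$ and every $N$, there is an $r$-regular bipartite multigraph with $N$ vertices on each side whose adjacency eigenvalues, apart from the trivial pair $\pm r$, have absolute value at most $2\sqrt{r-1}$.

**Normal approximation** [23, Theorem 3.1]. Let $Y_i$ be independent and centered, with total variance $v^2>0$. For every 1-Lipschitz $F$, we have $|\mathbb EF(\sum_iY_i)-\mathbb EF(vG)|\le C_0v^{-2}\sum_i\mathbb E|Y_i|^3$, where $C_0$ is absolute. In particular, if all $|Y_i|\le b$, then

$$
\Big|\mathbb EF\Big(\sum_iY_i\Big)-\mathbb EF(vG)\Big|\le C_0b . \tag{3}
$$

This also holds trivially when $v=0$.

We next record two consequences of concentration. Let $F$ be a function of independent $\Gamma$-concentrated vectors that is $L_a$-Lipschitz for $\ell_1$ in the $a$-th vector. Given the past, the $a$-th increment of its Doob martingale is a centered $L_a$-Lipschitz function of that vector. Multiplying the moment generating function bounds gives

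$$
\Pr(|F-\mathbb EF|\ge h)\le2\exp\Big(-\frac{h^2}{2\Gamma d\sum_aL_a^2}\Big). \tag{4}
$$

Set $\tau=\sqrt{8\Gamma\ln n/d}$, so that $\tau=o(k^{-1/2})$ by (1). A 1-Lipschitz function of one vector deviates from its mean by $\tau d$ with probability at most $2n^{-4}$. Hence, with high probability,

$$
|\langle\mathbf 1,\mathbf x-\bar{\mathbf x}\rangle|\le\tau d\quad\text{for all }2n\text{ templates }\mathbf x. \tag{5}
$$

For a network with $\mathbf W^1\ne0$, let $\mathbf V=\mathbf W^1/\|\mathbf W^1\|_{\max}$, padded with zero rows so that $\mathbf V\in[-1,1]^{m\times d}$. Call a test input $\mathbf x'$ from the template $\mathbf x$ *typical* if

$$
\|\mathbf V(\mathbf x'-\mathbf x)\|_\infty\le\tau d\quad\text{and}\quad|\langle\mathbf 1,\mathbf x'-\mathbf x\rangle|\le\tau d .
$$

For any template and any network, a test input fails to be typical with probability at most $2(m+1)n^{-4}\le1/n$. On the event (5), typical inputs satisfy $\|\mathbf x'\|_1=(\mu+o(1))d$.

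### A.2. Theorem 1: Upper Bound for All Networks

The first lemma shows that two robust inputs with different labels are separated by a combination of first-layer neurons.

**Lemma 2 (separation in the first layer).** *Suppose $\mathbf x$ is robustly classified as class 1 at $(\epsilon_x,\epsilon_w)$, and $\mathbf y$ as class 2 at $(\epsilon_x',\epsilon_w')$. Suppose also that $\|\mathbf x\|_1-d\epsilon_x$ and $\|\mathbf y\|_1-d\epsilon_x'$ are at least $M>0$. Then some $\boldsymbol\lambda\in\mathbb R^m$ with $\|\boldsymbol\lambda\|_1\le1$ satisfies*

$$
\langle\mathbf V^\top\boldsymbol\lambda,\mathbf x-\mathbf y\rangle-(\epsilon_x+\epsilon_x')\|\mathbf V^\top\boldsymbol\lambda\|_1>(\epsilon_w+\epsilon_w')M .
$$

*Proof*: By the minimax theorem, the maximum of the left side over $\boldsymbol\lambda$ is

$$
\min_{\|\boldsymbol\delta\|_\infty\le\epsilon_x+\epsilon_x'}\|\mathbf V(\mathbf x-\mathbf y-\boldsymbol\delta)\|_\infty .
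$$

Suppose the claim fails. Splitting a minimizer $\boldsymbol\delta$ between the two inputs gives admissible $\hat{\mathbf x},\hat{\mathbf y}$ with $\|\mathbf V\hat{\mathbf x}-\mathbf V\hat{\mathbf y}\|_\infty\le(\epsilon_w+\epsilon_w')M$.

As $\mathbf h$ ranges over $[-\epsilon_w,\epsilon_w]^m$, the vector $(\mathbf V+\mathbf h\operatorname{sgn}(\hat{\mathbf x})^\top)\hat{\mathbf x}$ fills the cube with center $\mathbf V\hat{\mathbf x}$ and radius $\epsilon_w\|\hat{\mathbf x}\|_1\ge\epsilon_wM$. Likewise, $\hat{\mathbf y}$ gives a cube with center $\mathbf V\hat{\mathbf y}$ and radius at least $\epsilon_w'M$. The two cubes intersect.

Two admissible attacks therefore produce the same first-layer pre-activation. With the other layers unperturbed, they produce the same output. This contradicts the different labels. ∎

The combination $\boldsymbol\lambda$ may be different for every pair of inputs. The next lemma shows that this freedom does not improve on the single-neuron calculation.

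**Lemma 3 (capacity of a first layer).** *Fix $s\ge0$, $\alpha\in(0,1]$ and $t>\Psi_\alpha(s)$. Let $N=\lceil\alpha n\rceil$. With high probability, there are no $\mathbf V\in[-1,1]^{m\times d}$ and sets $I,J\subset[n]$ of size $N$ such that*

$$
\max_{\|\boldsymbol\lambda\|_1\le1}\Big(\sqrt k\,\langle\mathbf V^\top\boldsymbol\lambda,\mathbf x_a-\mathbf y_b\rangle-s\|\mathbf V^\top\boldsymbol\lambda\|_1\Big)\ge td\quad\text{for all }(a,b)\in I\times J. \tag{6}
$$

*Proof*: Choose $\beta\in(0,\alpha)$ with $\Psi_\beta(s)<t$, and put $\eta=(t-\Psi_\beta(s))/3$. Fix integers $R\ge1$ and $r\ge3$ such that

$$
s/\sqrt R\le\eta,\qquad \gamma:=\alpha r-\beta r'>0,\quad\text{where } r'=r+2\sqrt r .
$$

*Step 1: keep a sparse set of pairs.* Fix an $r$-regular bipartite Ramanujan multigraph on $N+N$ vertices. Given $I$ and $J$, identify its two sides with these sets in increasing order. We use (6) only for its $rN$ edges.

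Let $\mathbf B$ be the $rN\times2N$ incidence matrix whose row $e=(a,b)$ has $+1$ at the left vertex $a$ and $-1$ at the right vertex $b$. Let $\boldsymbol\Pi$ be the orthogonal projection that subtracts the mean on each side. The matrix $\mathbf B^\top\mathbf B$ is $r$ times the identity minus the adjacency matrix, and $\boldsymbol\Pi$ removes the two trivial eigenvectors. Hence the spectral norm satisfies

$$
\|\mathbf B\boldsymbol\Pi\|_2^2\le r' . \tag{7}
$$

*Step 2: discretize the combinations.* Suppose (6) holds, and let $\boldsymbol\lambda$ be a maximizer for an edge $e=(a,b)$. It is the mean of a random vector that is either zero or a signed coordinate vector. Let $\boldsymbol\lambda'$ be the average of $R$ independent copies.

Each entry of $\mathbf V^\top\boldsymbol\lambda'$ has variance at most $1/R$, so $\mathbb E\|\mathbf V^\top\boldsymbol\lambda'\|_1\le\|\mathbf V^\top\boldsymbol\lambda\|_1+d/\sqrt R$. The linear term in (6) is preserved in expectation. Some outcome $\boldsymbol\lambda_e$ therefore satisfies

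$$
\sqrt k\,\langle\mathbf V^\top\boldsymbol\lambda_e,\mathbf x_a-\mathbf y_b\rangle-s\|\mathbf V^\top\boldsymbol\lambda_e\|_1\ge(t-\eta)d . \tag{8}
$$

Let $\boldsymbol\Lambda$ have rows $\boldsymbol\lambda_e^\top$, each of $\ell_1$ norm at most one. The triple $(I,J,\boldsymbol\Lambda)$ lies in a family that does not depend on the data and has size at most

$$
4^n(2m+1)^{Rrn}=e^{O(n\ln n)} . \tag{9}
$$

We now fix one triple in this family, and bound the probability that some $\mathbf V$ satisfies (8) on all edges.

*Step 3: reweight the edges.* Apply row reweighting to $\boldsymbol\Lambda$ with $\theta=1/(\beta kr')$. It gives deterministic weights $D_e\in[0,1]$ with

$$
T:=\sum_eD_e\ge rN-m/\theta\ge\gamma n .
$$

Let $\mathbf P$ be the orthogonal projection onto the column space of $\mathbf D\boldsymbol\Lambda$. Since $\mathbf P=\mathbf P^\top=\mathbf P^2$,

$$
\|P_{:,e}\|_2^2=P_{e,e}\le\theta,\qquad|P_{e',e}|\le\sqrt{P_{e',e'}P_{e,e}}\le\theta . \tag{10}
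$$

For $j\in[d]$, define $\boldsymbol\xi^j$ by $[\boldsymbol\xi^j]_e=\sqrt k\,[\mathbf x_a-\mathbf y_b]_j$ for $e=(a,b)$. Put

$$
F=\sum_{j=1}^d\ \max_{\mathbf v\in[-1,1]^m}\Big(\langle\mathbf D\boldsymbol\Lambda\mathbf v,\boldsymbol\xi^j\rangle-s\|\mathbf D\boldsymbol\Lambda\mathbf v\|_1\Big).
$$

Suppose some $\mathbf V$ satisfies (8) on all edges. Multiply (8) by $D_e$, sum over $e$, and use the $j$-th column of $\mathbf V$ in the $j$-th maximum. This gives

$$
F\ge(t-\eta)dT . \tag{11}
$$

*Step 4: bound the expectation.* Fix $j$. Let $\mathbf p\in[-1,1]^{2N}$ list the $j$-th pixels of the selected templates, each minus $[\bar{\mathbf x}]_j$. Its entries are independent and centered, with variance $\sigma_j^2$. We can write

$$
\boldsymbol\xi^j=\sqrt k\,\mathbf B\mathbf p=\boldsymbol\zeta+\omega\mathbf 1,\qquad\boldsymbol\zeta=\sqrt k\,\mathbf B\boldsymbol\Pi\mathbf p,
$$

where $\omega$ is $\sqrt k$ times the difference of the two side means of $\mathbf p$. Thus $\mathbb E|\omega|\le\sqrt{2k/N}\le\sqrt{2/(\alpha m)}=o(1)$.

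For $\mathbf v\in[-1,1]^m$, the vector $\mathbf h=\mathbf D\boldsymbol\Lambda\mathbf v$ satisfies $\mathbf P\mathbf h=\mathbf h$ and $|[\mathbf h]_e|\le D_e$. Consequently,

$$
\begin{aligned}
\langle\mathbf h,\boldsymbol\xi^j\rangle-s\|\mathbf h\|_1
&=\langle\mathbf h,\mathbf P\boldsymbol\zeta\rangle-s\|\mathbf h\|_1+\omega\langle\mathbf h,\mathbf 1\rangle\\
&\le\sum_eD_e\Big(\big(|[\mathbf P\boldsymbol\zeta]_e|-s\big)_++|\omega|\Big).
\end{aligned}\tag{12}
$$

The right side does not depend on $\mathbf v$. Moreover, $[\mathbf P\boldsymbol\zeta]_e=\langle\mathbf q,\mathbf p\rangle$ for the deterministic vector $\mathbf q=\sqrt k\,\boldsymbol\Pi\mathbf B^\top P_{:,e}$. By (7) and (10),

$$
\|\mathbf q\|_2^2\le kr'\theta=\frac1\beta,\qquad\|\mathbf q\|_\infty\le2r\theta\sqrt k\le\frac2{\beta\sqrt k}.
$$

The second bound holds because each vertex meets $r$ edges, and subtracting a mean at most doubles the $\ell_\infty$ norm. Now (3) gives

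$$
\mathbb E\big(|[\mathbf P\boldsymbol\zeta]_e|-s\big)_+\le\mathbb E\Big(\frac{\sigma_j|G|}{\sqrt\beta}-s\Big)_++O(k^{-1/2}).
$$

Insert this in (12), sum over $j$, and use the convergence of the empirical law of the $\sigma_j$. Uniformly over all triples,

$$
\mathbb EF\le(\Psi_\beta(s)+o(1))\,dT\le(t-2\eta)dT .
$$

*Step 5: take a union bound.* The function $F$ is $r\sqrt k$-Lipschitz for $\ell_1$ in each of the $2N\le2n$ selected templates. By (4), the probability of (11) is at most

$$
2\exp\Big(-\frac{(\eta d\gamma n)^2}{2\Gamma d\cdot2nr^2k}\Big)=2\exp\Big(-\frac{\eta^2\gamma^2}{4r^2}\cdot\frac{nd}{\Gamma k}\Big).
$$

By (1), the product of this bound and (9) tends to zero. ∎

Let $A^1_W$ and $A^2_W$ be the robust accuracies within the two classes, so that $A_W=\frac12(A_W^1+A_W^2)$. The next lemma lets the classes face different attacks, which we need for Theorem 2.

**Lemma 4 (bound on the class accuracies).** *Fix $s_1,s_2,t_1,t_2\ge0$. Put $s=(s_1+s_2)/2$ and $t=(t_1+t_2)/2$, and assume $t>0$. If $c(s,t)<\alpha\le1$, then with high probability every $W\in\mathcal N_m$ satisfies*

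$$
\min\{A_W^1(s_1,t_1),\,A_W^2(s_2,t_2)\}\le\alpha+1/n .
$$

*Proof*: Choose $t'$ with $\Psi_\alpha(s)<t'<t$. Work on the event (5) and the event of Lemma 3 for $(s,\alpha,t')$. If $\mathbf W^1=0$, the network is constant and one class accuracy is zero. Assume that $\mathbf W^1\neq0$.

Call a template *served* if its test input is robustly classified, at the radii of its class, with probability greater than $1/n$. Every served template has a test input that is both typical and robustly classified.

Take served templates $\mathbf x_a$ and $\mathbf y_b$, and apply Lemma 2 to two such test inputs, with $M=(\mu-o(1))d$. Replacing the test inputs by their templates changes the inner product by at most $2\tau d$. By (2), the input radii sum to $s/\sqrt k$ and the weight radii sum to $t/(\mu\sqrt k)$. Multiplying by $\sqrt k$ gives

$$
\sqrt k\,\langle\mathbf V^\top\boldsymbol\lambda,\mathbf x_a-\mathbf y_b\rangle-s\|\mathbf V^\top\boldsymbol\lambda\|_1\ge(t-o(1))d\ge t'd .
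$$

By Lemma 3, one class has fewer than $\alpha n$ served templates. Its accuracy is at most $\alpha+1/n$. ∎

To obtain the upper bound in Theorem 1, take $(s_1,t_1)=(s_2,t_2)=(s,t)$ and use $A_W\le\frac12+\frac12\min\{A^1_W,A^2_W\}$. If $c(s,t)<1$, let $\alpha$ decrease to $c(s,t)$. If $c(s,t)\ge1$, there is nothing to prove.

The argument perturbs only the input and $\mathbf W^1$. Its only use of the architecture is that the prediction is a function of $\mathbf W^1\mathbf x$.

### A.3. Theorem 1: Two-Layer Construction

*Proof of Lemma 1*: We have $\kappa/k\to\alpha$. The functions $\phi(z)$, $|\phi(z)|$ and $z\phi(z)$ are Lipschitz. Each entry of $\mathbf g_i$ is a sum of independent centered terms bounded by $\kappa^{-1/2}$. Applying (3) to each entry gives, for $a\in C_i$ and $b\in[n]$,

$$
\begin{aligned}
\mathbb E\|\mathbf w_i\|_1&=(Q_\phi+o(1))d,\\
\mathbb E\langle\mathbf w_i,\bar{\mathbf x}\rangle&=o(d),\\
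\mathbb E\langle\mathbf w_i,\mathbf x_a-\bar{\mathbf x}\rangle&=\kappa^{-1/2}\,\mathbb E\langle\mathbf w_i,\mathbf g_i\rangle=(S_\phi+o(1))d/\sqrt\kappa,\\
\mathbb E\langle\mathbf w_i,\mathbf y_b-\bar{\mathbf x}\rangle&=0 .
\end{aligned}
$$

The second line uses the oddness of $\phi$. The third uses the exchangeability of the templates in $C_i$, and the fourth uses independence.

Each of these four random quantities is $O(\kappa^{-1/2})$-Lipschitz in every template of the group, except that it is $O(1)$-Lipschitz in the template $\mathbf x_a$ or $\mathbf y_b$ that appears explicitly. The squared Lipschitz constants thus sum to $O(1)$. There are $O(n^2)$ quantities in all. By (4), with high probability they all lie within $O(\tau d)=o(d/\sqrt k)$ of their means. Work on this event and on (5).

*The unperturbed first layer.* We have

$$
\nu_i=\frac{\langle\mathbf w_i,\bar{\mathbf x}\rangle+S_\phi d/(2\sqrt\kappa)}{\langle\mathbf 1,\bar{\mathbf x}\rangle}=o(1).
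$$

Hence $\|\mathbf W^1\|_{\max}\le1+o(1)$, and $\|W^1_{i,:}\|_1\le(Q_\phi+o(1))d$ for $i<m$. For any $\mathbf x$,

$$
W^1_{i,:}\mathbf x=\langle\mathbf w_i,\mathbf x-\bar{\mathbf x}\rangle-\nu_i\langle\mathbf 1,\mathbf x-\bar{\mathbf x}\rangle-\frac{S_\phi d}{2\sqrt\kappa}.
$$

It follows that

$$
W^1_{i,:}\mathbf x=\Big(\pm\frac{S_\phi}{\sqrt\alpha}+o(1)\Big)\frac d{2\sqrt k},
$$

with the plus sign for $\mathbf x=\mathbf x_a$, $a\in C_i$, and the minus sign for $\mathbf x=\mathbf y_b$. The same estimate holds for typical test inputs from these templates.

*The perturbed first layer.* Let $\mathbf x$ be such a typical input. Every admissible attack satisfies, for $i<m$,

$$
|\hat W^1_{i,:}\hat{\mathbf x}-W^1_{i,:}\mathbf x|
\le\epsilon_x\|W^1_{i,:}\|_1+\epsilon_w\|\mathbf W^1\|_{\max}\|\hat{\mathbf x}\|_1
\le(sQ_\phi+t+o(1))\frac d{2\sqrt k}.
$$

Let $\hat{\mathbf z}=\rho(\hat{\mathbf W}^1\hat{\mathbf x})$. Since $sQ_\phi+t<S_\phi/\sqrt\alpha$, an input of class 2 has $[\hat{\mathbf z}]_i=0$ for all $i<m$. An input from group $C_i$ has $[\hat{\mathbf z}]_i=\Omega(dk^{-1/2})$. In both cases, $[\hat{\mathbf z}]_m=(\mu+o(1))dk^{-1/3}$.

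*The perturbed output layer.* Since $\|\mathbf W^2\|_{\max}=1$, the first output minus the second is

$$
\sum_{i<m}(1+\delta_i)[\hat{\mathbf z}]_i-(k^{-1/3}+\delta_m)[\hat{\mathbf z}]_m,\qquad|\delta_i|\le2\epsilon_w=O(k^{-1/2}).
$$

This is negative for class 2. For an input from one of the groups, it is at least $\Omega(dk^{-1/2})-O(dk^{-2/3})>0$.

Thus all typical inputs from at least $(1+\alpha)n$ of the $2n$ templates are robustly classified. ∎

To finish Theorem 1, take $0<\alpha<\min\{1,c(s,t)\}$ and a ramp with threshold $u=s\sqrt\alpha$. As its width $\varepsilon$ tends to zero, dominated convergence gives

$$
S_\phi\to\mathbb E\big[|Z|;\,|Z|>u\big],\qquad Q_\phi\to\Pr(|Z|>u). \tag{13}
$$

Hence $S_\phi/\sqrt\alpha-sQ_\phi\to\Psi_\alpha(s)>t$, and Lemma 1 applies for a small fixed $\varepsilon$. Letting $\alpha$ increase to $\min\{1,c(s,t)\}$ completes the proof. ∎

### A.4. Theorem 2: Separate Perturbations

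*(i)* Regroup the class accuracies as

$$
2\big(A_W(s,0)+A_W(0,t)\big)=\big(A^1_W(s,0)+A^2_W(0,t)\big)+\big(A^1_W(0,t)+A^2_W(s,0)\big).
$$

In each bracket on the right, the average radii are $(s/2,t/2)$. By Lemma 4, with high probability each bracket is at most $1+\min\{1,c(s/2,t/2)\}+o(1)$ for all $W$. Dividing by four proves (i).

*(ii)* The function $u\Psi(u)$ is positive on $(0,\infty)$ and tends to zero at both ends, so $u_0$ exists. Since $|Z|$ has no positive atom, $\Psi'(u)=-\Pr(|Z|>u)$ for $u>0$. With $Q_0=\Pr(|Z|>u_0)$, stationarity gives

$$
\Psi(u_0)=u_0Q_0,\qquad S_0:=\mathbb E\big[|Z|;\,|Z|>u_0\big]=2u_0Q_0 .
$$

The hypothesis therefore says that $t=sQ_0$. Since $\Psi_c(s/2)=c^{-1/2}\Psi(s\sqrt c/2)$, substitution shows that $c(s/2,t/2)=(2u_0/s)^2$.

For $0<\alpha<\min\{1,(2u_0/s)^2\}$, we have $S_0/\sqrt\alpha>sQ_0=t$. By (13), a sufficiently narrow ramp with threshold $u_0$ satisfies the hypothesis of Lemma 1 at both $(s,0)$ and $(0,t)$. The network depends only on $\phi$, $\alpha$ and the data, so the same network has accuracy at least $\frac{1+\alpha}2-\frac1n$ in both tests. Letting $\alpha$ increase to $\min\{1,(2u_0/s)^2\}$ proves (ii). ∎

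### A.5. Proposition 1: Three Layers for Large $n/m$

Let $\mathbf H$ consist of the $d-1$ nonconstant rows of the Sylvester–Hadamard matrix. These rows sum to zero, and $\|\mathbf H\mathbf v\|_1\le d\|\mathbf v\|_2$ for every $\mathbf v$. Khintchine's inequality gives $M:=\mathbb E\|\mathbf H\mathbf x_1\|_1=\Theta(d^{3/2})$. Put $\mathbf u_a=\operatorname{sgn}(\mathbf H\mathbf x_a)$.

We use Talagrand's inequality [24]: a convex function of independent $[0,1]$-valued variables that is $K$-Lipschitz for $\ell_2$ deviates from its mean by $h$ with probability at most $C_1e^{-h^2/(C_1K^2)}$, where $C_1$ is absolute. Apply it with $K=d$ to $\|\mathbf H\cdot\|_1$ and, given $\mathbf x_a$, to $\langle\mathbf u_a,\mathbf H\,\cdot\rangle$. Since $d\sqrt{\ln n}=o(M)$, with high probability

$$
\|\mathbf H\mathbf x\|_1=(1+o(1))M\ \text{ for all templates }\mathbf x,\qquad
\langle\mathbf u_a,\mathbf H\mathbf y_b\rangle=o(M)\ \text{ for all }a,b.
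$$

Let $\mathbf W^1$ stack $\mathbf H$ and $-\mathbf H$. Let $\mathbf W^2$ have the $n$ rows $(\mathbf u_a^\top,-\mathbf u_a^\top)-\frac12\mathbf 1^\top$ and a last row $\frac14\mathbf 1^\top$. The second-layer pre-activations are then

$$
\langle\mathbf u_a,\mathbf H\mathbf x\rangle-\tfrac12\|\mathbf H\mathbf x\|_1\quad(a\in[n]),\qquad\tfrac14\|\mathbf H\mathbf x\|_1 .
$$

The first output is the sum of the first $n$ neurons of this layer, and the second output is its last neuron.

An admissible attack changes the first-layer output by $O(d^{3/2}\epsilon_x+d^2\epsilon_w)$ in $\ell_1$. This is $o(M)$ because $k/d\to\infty$. Including the perturbation of $\mathbf W^2$, every second-layer pre-activation changes by $o(M)$. In particular, the last neuron always has value $(\frac14+o(1))M$.

In the perturbed margin, the first $n$ neurons have coefficients $1+o(1)$ and the last has coefficient $-1+o(1)$. On $\mathbf y_b$, the first $n$ neurons vanish, so the margin is negative. On $\mathbf x_a$, neuron $a$ has value $(\frac12+o(1))M$ and the others are nonnegative, so the margin is positive. ∎
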